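\documentclass[12pt]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb}
\usepackage{cite}
\usepackage[margin=1in]{geometry}

\begin{document}

\begin{center}
{\Large\bf Finite-Range Coulomb Gas Models:\\[4pt]
An Elementary Proof of Bulk Universality at Fixed Range}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{abstract}
In a finite-range Coulomb gas (FRCG), each of $N$ levels repels only its $d$ nearest neighbors on either side. Pandey, Kumar and Puri found that, at fixed $d$, the level density in a potential $V$ is proportional to $\exp[-\beta V/(\beta d+1)]$, and that the unfolded spacings follow a law which depends only on $d$ and $\beta$. We give a short, complete proof for every fixed $d$ and every positive integer $\beta$, on the circle and in the bulk of the spectrum on the line. The potential is locally Lipschitz and independent of $N$; on the line it must exceed a suitable multiple of $\log|x|$ at infinity. The main tools are the mean value theorem, rescaling of homogeneous integrals, and the Perron--Frobenius theorem for a finite matrix. We also obtain the spacing variance and number variance of the limit law, including their constant terms. Ranges which grow with $N$ are not treated.
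\end{abstract}

\section{Introduction}
\label{s1}

The eigenvalues of a classical random matrix are distributed like charges which repel one another logarithmically \cite{dyson}. This accounts for both level repulsion and long-range spectral rigidity. Some spectra show the first property without the second. Examples are provided by pseudo-integrable billiards \cite{bgs99,bgs01}, and by kicked rotors and banded random matrices \cite{pkp17,pkp2}.

Such spectra can be modeled by letting each charge interact with only $d$ neighbors on either side. The result is called the \textit{finite-range Coulomb gas} (FRCG), or the short-range plasma model. According to \cite{pkp1}, it originates in unpublished work of Pandey. Bogomolny, Gerland and Schmit (BGS) \cite{bgs99,bgs01} solved the circular model without a potential by a transfer operator and a saddle-point approximation. Pandey, Kumar and Puri (PKP) \cite{pkp17,pkp1} included a potential, on both the line and the circle. Their central result is the solution at fixed $d$. The level density is explicit, and each pair $(d,\beta)$ with $d\ge1$ has its own universal spacing law, given by an integral equation. The density was later rederived from a large-$N$ field theory \cite{kkk}. These derivations are formal, and we know of no earlier complete proof.

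Here we prove this result for all positive integers $\beta$, which include the cases $\beta=1,2,4$ of PKP. We allow any fixed locally Lipschitz potential which satisfies a mild growth condition. On the line, the spacings are taken in the bulk. Two observations keep the proof short. First, a point of the spectrum lies between only boundedly many interacting pairs. The \emph{total} error made in unfolding an interval is therefore controlled by its length, however many levels it contains. Second, the unfolded weight is a polynomial with nonnegative coefficients. A boundary condition is therefore a mixture of finitely many monomials, and each of these can be handled by rescaling.

Sec.~\ref{s2} defines the models and states the theorem. The level density is found in Sec.~\ref{s3}. In Sec.~\ref{s4}, all the ensembles are reduced locally to one joint probability density (jpd) of spacings. Its limit is computed in Sec.~\ref{s5}, which completes the proof. Sec.~\ref{s6} deduces the variances and compares the argument with earlier ones, and Sec.~\ref{s7} is a summary.

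\section{Finite-Range Coulomb Gas Models}
\label{s2}

Fix integers $d\ge0$ and $\beta\ge1$, let $N>2d$, and put
\[
\xi=\beta d+1,\qquad m=\max(d-1,0),\qquad b=\beta d(d-1)/2 .
\]
The levels $x_1<\dots<x_N$ lie in $\mathbb R$ for the \textit{linear ensemble}, and in $[0,2\pi)$ for the \textit{circular ensemble}. A \textit{bond} is a pair of indices $j<k$ with $k-j\le d$. On the circle, the pairs with $k-j\ge N-d$ are also bonds. We call $x_j$ the left end, $x_k$ the right end, and $x_k-x_j$ the length of the bond. The jpd of the levels is
\begin{equation}\label{jpd}
p(x_1,\dots,x_N)\propto{\prod_{j<k}}'\ell(x_k-x_j)^\beta\prod_j e^{-\beta V(x_j)},
\end{equation}
where the primed product runs over bonds, $\ell(t)=t$ on the line, and $\ell(t)=2\sin(t/2)$ on the circle.

We assume that $V$ is locally Lipschitz and independent of $N$. On the circle it is $2\pi$-periodic, and on the line it satisfies
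\begin{equation}\label{growth}
\liminf_{|x|\to\infty}\frac{V(x)}{\log|x|}>\frac{\xi}{\beta}.
\end{equation}
Every confining polynomial is allowed. Define the probability density
\begin{equation}\label{rho}
\rho(x)\propto e^{-\beta V(x)/\xi},
\end{equation}
and let $F$ be its distribution function. (If $V=(\xi/\beta)\log|x|$ at infinity, $\rho$ cannot be normalized.) The unfolded levels and spacings are $u_k=NF(x_k)$ and $s_k=u_{k+1}-u_k$.

For a list $s=(s_1,\dots,s_n)$ of positive numbers, write $|s|=s_1+\dots+s_n$, $\bar s=(s_n,\dots,s_1)$, and
\[
w_n(s)=\prod_{\substack{1\le i\le k\le n\\ k-i<d}}(s_i+\dots+s_k)^\beta=w_n(\bar s).
\]
Spacing variables are always integrated over $(0,\infty)$. When a function of $m$ variables is applied to a longer list, it acts on the first $m$ entries. A polynomial is called \textit{positive} if it is nonzero and has no negative coefficient. On polynomials $h$ in $m$ variables (constants, if $m=0$) define
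\begin{equation}\label{T}
(Th)(s)=\int_0^\infty e^{-\xi t}\prod_{k=0}^{d-1}(t+s_1+\dots+s_k)^\beta\,h(t,s)\,dt .
\end{equation}
We will see that the integral equation $Tf=\lambda f$ has exactly one positive polynomial solution $f$, up to scale, and that $\lambda$ is the largest eigenvalue of $T$. For $n\ge m$, set
\begin{equation}\label{P}
P_d^{(n)}(s)=\lambda^{1-n}\,e^{-\xi|s|}\,w_n(s)\,f(s)\,f(\bar s).
\end{equation}
The total mass will turn out to be independent of $n$, and we scale $f$ to make it $1$. For $n<m$, $P_d^{(n)}$ is the marginal of $P_d^{(m)}$ on its first $n$ variables.

\medskip\noindent
\textbf{Theorem.} \textit{Under these assumptions, the following hold as $N\to\infty$.}

\smallskip\noindent
(a) \textit{In both ensembles the level density is $\rho$: for every bounded Lipschitz function $\phi$, $N^{-1}\sum_j\phi(x_j)\to\int\phi\rho$ in probability.}

\smallskip\noindent
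(b) \textit{In both ensembles, if $n$ is fixed and $j/N\to\kappa\in(0,1)$, the jpd of $(s_j,\dots,s_{j+n-1})$ converges in $L^1$ to $P_d^{(n)}$.}

\smallskip\noindent
(c) \textit{Different pairs $(d,\beta)$ with $d\ge1$ give different limit laws.}

\smallskip\noindent
(d) \textit{On the circle, let $V$ be continuously differentiable, and number the $N$ spacings cyclically from a uniformly chosen level. Their joint law is within $o(1)$, in total variation, of the law}
\begin{equation}\label{cyc}
P_d(s)\propto\delta(|s|-N)\prod_{j=1}^N\prod_{k=0}^{d-1}(s_j+\dots+s_{j+k})^\beta,\qquad s_{j+N}=s_j .
\end{equation}

\medskip
Three remarks relate this statement to Ref.~\cite{pkp1}.

\noindent
1) Part (a) is the result of Secs.~4 and 5 there. Parts (b)--(d) are the fixed-$d$ universality of Sec.~7 and the spacing laws of Secs.~8, 10 and 11. PKP define $P_d^{(n)}$ as the limit of the marginals of Eq.~(\ref{cyc}). We show in Sec.~\ref{s5b} that these marginals converge pointwise to Eq.~(\ref{P}).

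\noindent
2) By a subsequence argument, (b) is uniform for $j/N$ in compact subsets of $(0,1)$. It therefore holds for a uniformly random index $j$. On the circle, it thus holds for every index in the cyclic numbering of (d).

\noindent
3) PKP unfold by $N\rho(x_k)(x_{k+1}-x_k)$. In the bulk, the ratio of this quantity to $s_k$ tends to $1$ in probability, by (a) and the mean value theorem. The limit distribution is therefore the same. With their unfolding, the extreme levels on the line have to be excluded. For $d=0$ and $V=|x|$, the first spacing is $u_1\log(u_2/u_1)$ whenever $x_2<0$, and its limit law has mean $1/2$.

\section{Level Density: Linear and Circular Ensembles}
\label{s3}

Let $g>0$ be locally Lipschitz on $\mathbb R$ or on $[0,2\pi]$. On the line, suppose that $g(x)=O(|x|^{-1-2\epsilon})$ for some $\epsilon>0$. Let $G'=g$, and let $J$ be a compact interval in $\mathbb R$ or in $(0,2\pi)$. The mean value theorem gives
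\begin{equation}\label{bond}
g(x)\,\ell(x'-x)=\big[G(x')-G(x)\big]\,e^{O(x'-x)},\qquad x<x'\ \text{in } J .
\end{equation}
Any point lies strictly between the ends of at most $d(d+1)$ bonds. Hence
\begin{equation}\label{cover}
\text{the bonds inside an interval of length $\Delta$ have total length at most } d(d+1)\Delta .
\end{equation}

Now consider the integrals over ordered configurations
\[
Z_N[g]=\int{\prod_{j<k}}'\ell(x_k-x_j)^\beta\prod_j g(x_j)^\xi\,dx,\qquad
Z_N^0=\int_{0<y_1<\dots<y_N<1}{\prod_{j<k}}'(y_k-y_j)^\beta\,dy,
\]
with the same bonds in both. We claim that
\begin{equation}\label{free}
\lim_{N\to\infty}\big(Z_N[g]/Z_N^0\big)^{1/N}=\Big(\int g\Big)^{\xi}.
\end{equation}
The value of $Z_N^0$ will not be needed.

First restrict all levels to $J$, and substitute $y_j=G(x_j)$. Of the $\xi$ factors $g(x_j)$, one is the Jacobian. We give $\beta$ of the others to each of the $d$ bonds with left end $x_j$. At most $2d$ levels have a different number of such bonds, which costs a bounded factor. By Eqs.~(\ref{bond}) and (\ref{cover}), the integrand becomes $e^{O(1)}\prod'(y_k-y_j)^\beta$. After a shift and a rescaling of the $y_j$, the restricted integral is
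\begin{equation}\label{restricted}
e^{O(1)}\Big(\int_J g\Big)^{M}Z_N^0,\qquad M=N+\beta\cdot\#\{\text{bonds}\}=\xi N+O(1).
\end{equation}
Since $J$ is arbitrary, this proves the lower bound in Eq.~(\ref{free}). For the upper bound on the circle, replace $\ell(t)$ by $t\ge\ell(t)$. The same calculation then applies to $J=[0,2\pi]$.

For the upper bound on the line, we may assume that $g$ increases near $-\infty$ and decreases near $+\infty$. Indeed, replacing $g$ by $\max\{g,\eta(1+|x|)^{-1-\epsilon}\}$ increases $Z_N[g]$ and changes $\int g$ by only $O(\eta)$. Splitting $(\log g)'$ into its positive and negative parts now gives $g=g_+g_-$. Here $g_+$ is nondecreasing, $g_-$ is nonincreasing, and both are positive and bounded above. In place of Eq.~(\ref{bond}), we use
\[
g_+(x)\,g_-(x')\,(x'-x)\le G(x')-G(x),\qquad x<x'.
\]
Each level is the left end of at most $d$ bonds, and the right end of at most $d$. So each bond can take the factor $[g_+(x_j)g_-(x_k)]^\beta$ out of $\prod_j g(x_j)^{\beta d}$. The factors left over are bounded in number and in size. Thus $Z_N[g]\le C(\int g)^MZ_N^0$. This proves Eq.~(\ref{free}), and shows that Eq.~(\ref{jpd}) can be normalized.

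To deduce (a), we may suppose that $\int\phi\rho=0$. Apply Eq.~(\ref{free}) to $g=\rho e^{\tau\phi}$ and to $g=\rho$. With angular brackets denoting the ensemble average, we get
\[
\lim_{N\to\infty}\frac1N\log\Big\langle e^{\xi\tau\sum_j\phi(x_j)}\Big\rangle=\xi\log\int\rho\,e^{\tau\phi}=O(\tau^2).
\]
Markov's inequality, with a small $\tau$ of either sign, proves (a). By approximating indicator functions of half-lines, and using the monotonicity of distribution functions, we also obtain
\begin{equation}\label{lln}
\max_k|u_k-k|/N\to0\quad\text{in probability.}
\end{equation}

\section{Equivalence of Linear and Circular Ensembles}
\label{s4}

We next remove the potential and the geometry near a given level. Let $j/N\to\kappa\in(0,1)$ and fix $n\ge m$. By Eq.~(\ref{lln}), we can choose $\eta_N\to0$ so slowly that $L=\lfloor\eta_NN\rfloor\to\infty$ and, with probability tending to $1$,
\begin{equation}\label{regular}
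|u_k-k|\le\eta_N^2N\quad\text{for all }k .
\end{equation}
Put $j_-=j-L$ and $j_+=j+n+L$. We condition on the levels with $k\le j_-$ or $k\ge j_+$, and call these \textit{frozen} and the others \textit{free}. A frozen configuration is \textit{regular} if its levels satisfy Eq.~(\ref{regular}).

Let $t=(t_1,\dots,t_K)$ be the $K=2L+n$ spacings between $u_{j_-}$ and $u_{j_+}$. Their sum $S$ is frozen. Uniformly over regular configurations, $S/K\to1$, and the interval $[x_{j_--d},x_{j_++d}]$ shrinks to the point $F^{-1}(\kappa)$.

Consider the bonds $(i,k)$ with $j_--d\le i\le j_+$. For large $N$, there are exactly $d$ of them for each $i$. They lie in the shrinking interval, and they include every bond with a free end. Factors which involve only frozen levels are constants. By Eqs.~(\ref{bond}) and (\ref{cover}) with $g=\rho$, the conditional law of the free levels is therefore proportional to
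\[
\prod_{(i,k)}\big[\rho(x_i)\,\ell(x_k-x_i)\big]^\beta\prod_{i\text{ free}}\rho(x_i)\,dx_i
\ \propto\ e^{o(1)}\prod_{(i,k)}(u_k-u_i)^\beta\prod_{i\text{ free}}du_i ,
\]
where the $o(1)$ is uniform.

The bonds with $j_-\le i<k\le j_+$ give $w_K(t)$. A bond with $i<j_-<k$ gives $(c+t_1+\dots+t_{k-j_-})^\beta$, where $c>0$ is frozen and $k-j_-\le m$. There are $d(d-1)/2$ such bonds, and the same holds at $j_+$. Thus, up to a factor $e^{o(1)}$, the conditional jpd of $t$ is proportional to
\begin{equation}\label{window}
\delta(|t|-S)\,w_K(t)\,B(t),
\end{equation}
where \emph{$B$ is a positive polynomial of degree at most $2b$ in the first $m$ and last $m$ variables}. The potential and the geometry enter only through $S$ and the coefficients of $B$. Eq.~(\ref{cyc}) is also of this form, with $K=S=N$.

\section{Spacing Distributions for Arbitrary $d$}
\label{s5}

\subsection{The Integral Equation}
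\label{s5a}

Let $s$ have $n\ge m$ entries. If one variable $t$ is placed in front of $s$, then $w_{n+1}(t,s)/w_n(s)$ is the product in Eq.~(\ref{T}). Integrating over $y_1,\dots,y_L$ in turn, we obtain
\begin{equation}\label{iterate}
\int e^{-\xi|y|}\,w_{L+n}(y,s)\,h(y,s)\,dy=w_n(s)\,(T^Lh)(s).
\end{equation}
In particular, for $L=n=m$,
\[
(T^mh)(s)=\int e^{-\xi|y|}\,\frac{w_{2m}(y,s)}{w_m(s)}\,h(y)\,dy .
\]
The quotient is a positive polynomial. Let $\mathcal M$ be the finite set of monomials in $s$ which occur in it. Their degrees are at most $b$. Also $1\in\mathcal M$, since each linear factor of the quotient contains some $y_i$.

For any positive $h$, the monomials of $T^mh$ are exactly those in $\mathcal M$. Now $T(T^m1)=T^m(T1)$, and no cancellation is possible. Hence $T$ maps the span of $\mathcal M$ into itself. In the basis $\mathcal M$, it is a nonnegative matrix whose $m$th power has only positive entries. (For $m=0$, it is a positive number.)

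The Perron--Frobenius theorem \cite[Theorem 1.1]{seneta} concerns nonnegative square matrices with a strictly positive power. Such a matrix has a simple eigenvalue $\lambda>0$ which exceeds all the others in modulus, and whose left and right eigenvectors have strictly positive entries. Let $f$ be the right eigenvector in our case. Then there is $\theta\in(0,1)$ such that every positive polynomial $h$ satisfies
\begin{equation}\label{PF}
\lambda^{-L}T^Lh=c(h)f+O(\theta^L),\qquad c(h)>0,
\end{equation}
coefficient by coefficient. This gives the uniqueness of $f$ stated in Sec.~\ref{s2}. Any eigenfunction with nonzero eigenvalue lies in the span of $\mathcal M$, so $\lambda$ is the largest eigenvalue of $T$. By Eq.~(\ref{iterate}), integrating $P_d^{(n+1)}$ over its first or last variable gives $P_d^{(n)}$. These densities therefore have equal mass, and they describe a stationary sequence.

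\subsection{Removal of the $\delta$-Function}
\label{s5b}

In Eq.~(\ref{window}), let $K=L+n+L'$ with $n\ge m$ fixed, and suppose that $L,L'\to\infty$ and $S/K\to1$. Write $s=(t_{L+1},\dots,t_{L+n})$. We show that \emph{the marginal density of $s$ converges to $P_d^{(n)}$, pointwise and in $L^1$, and is eventually bounded by $Ce^{-|s|/4}$, uniformly in $B$.}

The law (\ref{window}) is a convex combination of the laws given by the monomials of $B$. Only finitely many monomials are possible. So it suffices to take $B(t)=A(t)A'(\bar t\,)$, where $A$ and $A'$ are fixed monomials in $m$ variables.

Suppose that $H(y)$ is a homogeneous polynomial, and that its degree and its number of variables add up to $D$. By rescaling, $\int H\,\delta(|y|-r)\,dy$ is a constant times $r^{D-1}$. Integration against $e^{-\xi r}$ determines the constant:
\begin{equation}\label{scale}
\int H(y)\,\delta(|y|-r)\,dy=\frac{\xi^Dr^{D-1}}{(D-1)!}\int e^{-\xi|y|}H(y)\,dy,\qquad r>0 .
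\end{equation}

Let $y$ be the $L+L'$ variables of $t$ other than $s$. The polynomial $H=w_K(t)B(t)/w_n(s)$ is positive and homogeneous in $(y,s)$. Put $D=\deg H+L+L'=\xi K+O(1)$. Write $H=\sum_{k=0}^{2b}H_k$, where $H_k$ collects the terms of degree $k$ in $s$, and let $I_k(s)=\int e^{-\xi|y|}H_k\,dy\ge0$. Applying Eq.~(\ref{iterate}) on each side of $s$, we have
\begin{equation}\label{factor}
\sum_kI_k(s)=(T^LA)(s)\,(T^{L'}A')(\bar s).
\end{equation}
Now apply Eq.~(\ref{scale}) to each $H_k$, with $D-k$ in place of $D$ and $r=S-|s|$. The marginal density of $s$ is exactly proportional to
\begin{equation}\label{exact}
w_n(s)\sum_k\chi_k(s)\,I_k(s),\qquad
\chi_k(s)=\frac{(D-1)\cdots(D-k)}{(\xi S)^k}\Big(1-\frac{|s|}{S}\Big)_+^{D-k-1}.
\end{equation}
Since $D/S\to\xi$, each $\chi_k(s)$ tends to $e^{-\xi|s|}$, and is at most $2e^{-|s|/2}$ for large $K$. Divide Eq.~(\ref{exact}) by $\lambda^{L+L'}$. By Eqs.~(\ref{PF}) and (\ref{factor}), the result tends pointwise to a positive multiple of $P_d^{(n)}(s)$, and is bounded by $Ce^{-|s|/4}$. Dominated convergence gives the convergence of the normalization constants, and the claim follows.

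\subsection{Completion of the Proof}
\label{s5c}

By Secs.~\ref{s4} and \ref{s5b}, the conditional jpd of $(s_j,\dots,s_{j+n-1})$ tends to $P_d^{(n)}$ in $L^1$ along every sequence of regular frozen configurations. The convergence is therefore uniform over such configurations, and their probability tends to $1$. Averaging proves (b) for $n\ge m$. Smaller $n$ follow by taking marginals.

For $d\ge1$, Eq.~(\ref{P}) gives $P_d^{(1)}(s)=s^\beta e^{-\xi s}Q(s)$ with a polynomial $Q$. We have $Q(0)>0$ because $1\in\mathcal M$. The behavior at $0$ determines $\beta$, and the decay at infinity then determines $d$. This proves (c).

For (d), use the cyclic numbering, with $x_1\in[0,2\pi)$, $x_{k+N}=x_k+2\pi$ and $F(x+2\pi)=F(x)+1$. Take as reference the law in which $u_1$ is uniform on $[0,N)$ and the spacings independently follow Eq.~(\ref{cyc}). Relative to it, the true law has density proportional to
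\[
R=\prod_{j=1}^N\prod_{k=j+1}^{j+d}\left[\frac{\sqrt{\rho(x_j)\rho(x_k)}\;\ell(x_k-x_j)}{F(x_k)-F(x_j)}\right]^\beta .
\]
The lengths $x_k-x_j$ add up to $\pi d(d+1)$. Each bracket is at most $e^{C(x_k-x_j)}$, so $R$ is bounded uniformly in $N$. For a short bond the first-order terms cancel, and the bracket is $e^{o(x_k-x_j)}$ uniformly, since $\rho'$ is continuous. Under the reference law, the exponential bound of Sec.~\ref{s5b} and cyclic symmetry give $\max_js_j\le\sqrt N$ with probability tending to $1$. Hence $R\to1$ in $L^1$, and the theorem is proved. \hfill$\square$

\section{Fluctuation Measures for Arbitrary $d$}
\label{s6}

The quantities in this section refer to the limit law (\ref{P}). Let $p_{n-1}$ be the density of $s_1+\dots+s_n$, and let $\sigma^2(n-1)$ be its variance. The two-level functions and the number variance are
\[
R_2=1-Y_2=\sum_{n\ge1}p_{n-1},\qquad \Sigma^2(r)=r-2\int_0^r(r-s)\,Y_2(s)\,ds .
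\]

Split $f=\sum_{a=0}^bf_a$ into homogeneous parts of degree $a$. For $n\ge m$, let $\mu_n(a,a')$ be the mass of the term $f_a(s)f_{a'}(\bar s)$ in Eq.~(\ref{P}). Since $n+\deg w_n=n\xi-b$, Eq.~(\ref{scale}) shows that $p_{n-1}$ is a finite mixture of gamma densities:
\begin{equation}\label{mix}
p_{n-1}=\sum_{a,a'}\mu_n(a,a')\,q_{n\xi+a+a'-b},\qquad q_k(s)=\frac{\xi^ks^{k-1}e^{-\xi s}}{(k-1)!}.
\end{equation}
For $d=1$ there is a single term, as in the daisy models of \cite{daisy}. The mean-field approximation of PKP replaces the mixture by $q_{n\xi}$.

The weights $\mu_n$ are symmetric. By Eq.~(\ref{iterate}),
\[
\mu_n(a,a')=\lambda^{1-m}\int e^{-\xi|s|}\,w_m(s)\,f_a(s)\,\big(\lambda^{m-n}T^{n-m}f_{a'}\big)(\bar s)\,ds .
\]
Thus the marginal $\mu(a)=\sum_{a'}\mu_n(a,a')$ does not depend on $n$. Eq.~(\ref{PF}) gives $\mu_n(a,a')=\mu(a)c_{a'}+O(\theta^n)$ with constants $c_{a'}$, and summing over $a$ shows that $c_{a'}=\mu(a')$.

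The density $q_k$ has mean $k/\xi$ and variance $k/\xi^2$. The mean of $p_{n-1}$ is therefore $n+(2\langle a\rangle_\mu-b)/\xi$. By stationarity it is proportional to $n$. So $\langle a\rangle_\mu=b/2$, and the mean spacing is $1$. The variance of the mixture is then
\begin{equation}\label{var}
\sigma^2(n-1)=\frac n\xi+\gamma+O(\theta^n),\qquad \gamma=\frac{2\,\mathrm{Var}_\mu(a)}{\xi^2}.
\end{equation}
For $d=2$ and $\beta=1$, the degree $a$ is $0$ or $1$ and has mean $1/2$. This gives the value $\gamma=1/18$ of PKP without solving the integral equation.

We turn to the number variance. The Laplace transform of $q_k$ at $\alpha$ is $z^k$, where $z=\xi/(\xi+\alpha)$. For every $n\ge1$, $P_d^{(n)}$ is $e^{-\xi|s|}$ times a polynomial. So the transform of $p_{n-1}$ is $z^{n\xi}\psi_n(z)$, with a Laurent polynomial $\psi_n$. Its mass and mean give $\psi_n(1)=1$ and $\psi_n'(1)=0$. By Eq.~(\ref{mix}), the exponents in $\psi_n$ are bounded, and its coefficients are within $O(\theta^n)$ of those of
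\[
\psi(z)=\sum_{a,a'}\mu(a)\mu(a')\,z^{a+a'-b}=1+\tfrac12\gamma\alpha^2+O(\alpha^3).
\]
Writing $R_2=\sum_kr_kq_k$, we obtain
\begin{equation}\label{laplace}
\sum_{k\ge1}r_kz^k=\frac{z^\xi\psi(z)}{1-z^\xi}+\sum_{n\ge1}z^{n\xi}\big[\psi_n(z)-\psi(z)\big].
\end{equation}
The last sum is analytic for $0<|z|<\theta^{-1/\xi}$, and it is $O(\alpha^2)$ near $z=1$. The power series on the left thus extends to a disk of radius greater than $1$, with at most simple poles at the $\xi$th roots of unity $\omega$. Up to an exponentially small error, $r_k=\sum_\omega e_\omega\omega^{k-1}$ with constants $e_\omega$, where $e_1=1/\xi$. Since $\sum_kv^{k-1}q_k(s)=\xi e^{-\xi(1-v)s}$ for every complex $v$, it follows that $Y_2$ decays exponentially.

Expanding Eq.~(\ref{laplace}) at $\alpha=0$ gives
\[
\int_0^\infty e^{-\alpha s}\,Y_2(s)\,ds=\frac{\xi-1}{2\xi}-\Big(\frac{\xi^2-1}{12\xi^2}+\frac\gamma2\Big)\alpha+O(\alpha^2).
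\]
Reading off $\int Y_2$ and $\int sY_2$, we find, for some $c>0$,
\begin{equation}\label{numvar}
\Sigma^2(r)=\frac r\xi+\gamma+\frac{\xi^2-1}{6\xi^2}+O(e^{-cr}).
\end{equation}

We can now say which ingredients come from earlier work, and where the argument has been simplified.

\noindent
1) Eq.~(\ref{P}), the operator $T$ and the polynomial form of its eigenfunctions are found in both BGS \cite{bgs01} and PKP \cite{pkp1}. BGS use a family of operators depending on a Laplace variable, an eigenfunction expansion of a kernel which is non-symmetric for $d>2$, and a saddle-point inversion. Sec.~\ref{s5} replaces these steps by one finite matrix and Eq.~(\ref{scale}).

\noindent
2) The idea of removing the $\delta$-function by scaling is taken from PKP. For $d\ge2$, they assume that the contributions of the two ends factorize. For monomial boundary conditions, this factorization is the identity (\ref{factor}).

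\noindent
3) PKP also observed that $V$ cancels formally under unfolding. The bound (\ref{cover}) makes this rigorous. It yields the level density as well, so neither their moment equations nor the functional integral of \cite{kkk} is needed. For the infinite-range gas, changes of variables were used to prove universality in \cite{shch,bfg}, and the levels outside a window were frozen in \cite{bey}. We use these two ideas, but no results from those papers.

\noindent
4) BGS found the slope $1/\xi$ of the number variance for all $d$. PKP obtained Eq.~(\ref{var}) for $d\le2$, partly numerically, with $\gamma$ expressed through all the eigenfunctions. For $d\ge2$, they proposed the relation between $\Sigma^2$ and $\sigma^2$ from the case $d=1$ and from mean-field theory. Eqs.~(\ref{var}) and (\ref{numvar}) prove these asymptotic formulas for every fixed $d$.

\section{Summary and Discussion}
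\label{s7}

We have proved the level density and the universal spacing law of FRCG models with fixed range $d$ and positive integer $\beta$. The proof covers fixed locally Lipschitz potentials on the circle and, under condition (\ref{growth}), on the line, where the spacings are taken in the bulk. One change of variables is used twice. Applied to the whole spectrum, it gives the density. Applied to a shrinking interval, it removes the potential. The remaining problem is solved by the powers of a nonnegative matrix.

Integrality of $\beta$ is used only to make the weights polynomial, and Sec.~\ref{s3} does not need it. The assumption of fixed $d$ is essential to the method. For $d$ proportional to $N$, PKP expect Wigner--Dyson fluctuations, and the density has been studied further in \cite{santra}. Our argument gives no information about that regime.

\end{document}
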